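# Trading Recursion for Unknown Objects: The Markov Chains of Discrete Acyclic BLOG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A BLOG model is guaranteed to be well-defined when its symbol graph is acyclic and its quantifiers have finite ranges. The usual model of a Markov chain fails this test. This paper determines when some other model of the same chain passes it, allowing auxiliary symbols, countable types, and arbitrary (possibly uncomputable) elementary CPDs. Without unknown objects, such a model exists if and only if the tail σ-field of the chain is atomic. With unknown objects, it exists if and only if the chain is a countable mixture of chains in which any two time–state pairs have a common possible future. Unknown objects can therefore replace recursion in cases where fixed objects cannot, though not in all cases.

## 1 Introduction

Most models of a changing world are recursive: they describe each state in terms of the one before. The BLOG language [Milch et al., 2005] can express such models, but its basic guarantee does not cover them. That guarantee, Thm. 2 of Milch et al., establishes well-definedness and termination of sampling when the graph of dependencies among symbols is acyclic. Their own aircraft model violates this condition, because `State` depends on `State`. They propose to handle it by refining the criterion, following Friedman et al. [1999].

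This leaves a question that, to our knowledge, has not been asked. Does the loop belong to the distribution, or only to the way it was written down? That is, **which Markov chains can be defined by a model that satisfies the original criterion?**

We answer this completely for discrete models with unrestricted elementary conditional probability distributions (CPDs). The answer depends on whether the model may create unknown objects, even though the chain itself mentions none. Two features of BLOG are responsible. Quantifying over generated objects lets a variable consult arbitrarily many others. But generated objects are anonymous, so there is always a chance that nearly all of them behave alike.

Sec. 2 gives three chains for which the question has three different answers, and Sec. 3 fixes the semantics. Sec. 4 treats models with fixed object sets, where the criterion is an atomic tail (Thm. 1). Sec. 5 treats unknown objects. It shows that they suffice for every discrete process with full support, Markov or not (Thm. 2), and then characterizes the Markov chains they can define (Thm. 3).

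## 2 Examples

Each process below has an obvious recursive model, in which `State(t)` is sampled given `State(Pred(t))`.

**Example 1.** *An aircraft starts at the origin of the grid $\mathbb Z^3$ and moves by independent, identically distributed displacements. The state is its position.*

The position at time $t$ is a sum of $t$ random terms. Nevertheless, the acyclic model in Fig. 1 defines exactly the same distribution over infinite trajectories. It first samples a single integer, `Mode`. Given that integer, it samples the positions at certain checkpoint times *independently*, and then fills in the segments between them. Generating any one state involves at most five random variables.

```
Mode ~ ModePrior();
Anchor(j) ~ AnchorDistrib(Mode, j);
Bridge(j) ~ BridgeDistrib(Mode, j, Anchor(j), Anchor(Succ(j)));
State(t) = Entry(Mode, t, Bridge(Block(Mode, t)));
```

*Figure 1: An acyclic model with fixed objects. Declarations are omitted, "=" abbreviates a deterministic CPD, and finite data are coded as natural numbers.*

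**Example 2.** *An urn holds one blue ball and one green ball. At each step we draw a ball and return it along with another of its color. The state is the number of blue draws so far.*

This is Pólya's urn. No discrete acyclic model with fixed objects defines it. In fact, every process defined by such a model is at total variation distance 1 from it. Yet one number statement is enough to define it exactly.

**Example 3.** *Citations arrive one at a time, each referring to one of two publications according to a fair coin. The state is the list of citations so far.*

No discrete acyclic model defines this chain, however it uses unknown objects. But if the list is erased at each step $t$ with any probability $\epsilon_t>0$, then an acyclic model exists.

## 3 Syntax and Semantics: Acyclic Models

### 3.1 Objects and expressions

All models in this paper are *discrete*: every type is countable. Without this restriction the question is trivial, since one real-valued variable could encode the whole trajectory.

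We use *symbol* for either a random function symbol or a number statement. The basic variables have the form $F[\bar o]$, where $F$ is a symbol and $\bar o$ is a tuple of objects. An object is either guaranteed or generated. A generated object is a pair $(N,i)$, the $i$th *child* of a number variable $N=\nu[\bar o]$, and it exists when $i$ is at most the value of $N$. The *parts* of an object are the object itself and, if it is $(\nu[\bar o],i)$, the parts of the objects in $\bar o$.

**Definition 1.** A discrete BLOG model is *acyclic* if it meets the hypotheses of Thm. 2 of Milch et al. [2005]:

1. Its symbol graph is acyclic. The parents of a function or type in this graph are the random functions mentioned and the types quantified over in its statements, together with the types of its arguments or generating objects.
2. Generating function restrictions give every quantifier and set expression a finite range.

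As in the sampler of Milch et al., the second condition means that the range can be listed without enumerating an infinite type. For each relevant number statement, each generating object is either fixed by a restriction such as `Time(r) = t`, or is itself listed in this way. An arithmetic bound such as `i < t` is not a generating function restriction. The first condition implies that every object has at most $c$ parts, for a constant $c$.

Every term, formula and set expression of an acyclic model can thus be written as an *expression* of one of four forms:

- a logical variable;
- $f(E_1,\dots,E_k)$, where $f$ is a random function symbol;
- a fixed operation applied to expressions, such as a nonrandom or generating function, equality, a connective, a conditional, singleton, union, or a test for emptiness;
- $\bigcup_{y\in\nu[E_1,\dots,E_k]}E_0$, where $y$ ranges over the existing children of the indicated number variable and $E_0$ is set-valued.

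Set expressions become nested unions, and quantifiers become emptiness tests.

The *swap* of two children $(N,i)$ and $(N,i')$ is the involution that exchanges them wherever they occur as parts. It acts on objects, sets and basic variables. We use three properties of acyclic models.

**(P1)** The symbols can be ordered so that the conditional distribution of $F[\bar o]$ is a fixed function of $\bar o$ and of finitely many expressions, evaluated at $\bar o$, that mention only earlier symbols. These expressions are the existence tests for $\bar o$, the clause conditions, and the CPD arguments.

**(P2)** This function, and the fixed operations, commute with swaps. This is BLOG's rule that CPDs cannot inspect the representation of a generated object.

Call a world *feasible* if the value of each variable has positive probability under its conditional distribution in that world. Almost every world is feasible.

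**(P3)** In a feasible world, conditional distributions are concentrated on existing objects and `null`, and the parts of an existing object exist.

### 3.2 Traces

**Definition 2.** The *trace* of a variable $V$ in a world consists of $V$ and the traces of all variables read when evaluating the expressions in (P1) for $V$. An instantiation is *closed* if it is the restriction of a feasible world to a finite union of traces.

Traces are finite. The variables of a closed instantiation have the same traces and conditional distributions in every world that extends it. Its probability is the product of its conditional probabilities, and so is positive.

We can generate a world from independent uniform *seeds* $\xi=(\xi_V)$, one per variable, by sampling in the order given by (P1). Changing seeds outside a trace does not change the values on that trace. Whether the world extends a given closed instantiation depends only on the seeds of that instantiation's variables.

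### 3.3 Processes and mixtures

A *process* is a random sequence $X=(X_0,X_1,\dots)$ with values in a countable set, which we identify with a subset of $\mathbb N$. A model *defines* $X$ if the sequence `State(0)`, `State(1)`, … has the law of $X$. We write $T_t$ for the trace of `State(t)`. Bounds on $|T_t|$ refer to feasible worlds.

Suppose countably many processes are defined by models that differ only in their CPDs and nonrandom functions. Then any mixture of them is defined by adding one parentless variable, `Mode`, and passing it to those CPDs and functions. This preserves acyclicity.

Our Markov chains need not be time-homogeneous. The *tail* of $X$ is the σ-field $\bigcap_t\sigma(X_t,X_{t+1},\dots)$. It is *atomic* if, up to null sets, it is generated by a countable partition.

## 4 Fixed Object Sets

### 4.1 What short traces can share

A continuously distributed quantity, such as the limiting fraction of blue draws in Ex. 2, cannot be stored in finitely many discrete variables. The next result shows that states with short traces cannot converge to such a quantity, even if they choose adaptively which variables to read.

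**Proposition 1.** *Let an acyclic model define a process $X$, and let $g_t:\mathbb N\to[0,1]$ be any functions. Put $\theta=\lim_t g_t(X_t)$ when the limit exists, and $\theta=-1$ otherwise. Let $B$ be the event that the value of $\theta$ is not an atom of the law of $\theta$. Then $P(B,\ |T_t|\le k)\to0$ for every $k$.*

*Proof.* Suppose this probability is at least $\beta>0$ along a subsequence. Refine the subsequence so that
$$\lambda_V=\lim_t P(V\in T_t,\ |T_t|\le k)$$
exists for every variable $V$. By Fatou's lemma, $\sum_V\lambda_V\le k$. Choose a finite set $H$ of variables so large that $\sum_{V\notin H}\lambda_V<\beta/4$, and that $B$ differs by probability less than $\beta/8$ from an event determined by the seeds in $H$.

Let $\sigma$ be the restriction of the world to the traces of the variables in $H$. It takes countably many values. Let $H_1\subseteq H_2\subseteq\cdots$ be finite sets that exhaust the variables. Using one independent family of new seeds, obtain $\xi^n$ from $\xi$ by replacing the seeds in $H_n\setminus\mathrm{vars}(\sigma)$, and obtain $\xi^\infty$ by replacing all seeds outside $\mathrm{vars}(\sigma)$. Given $\sigma$, the seeds outside $\mathrm{vars}(\sigma)$ are still uniform and independent of everything else. Hence $\xi^n$ and $\xi^\infty$ have the law of $\xi$. Moreover, the worlds generated by $\xi$ and $\xi^\infty$ are conditionally independent given $\sigma$.

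Fix $n$. Since $\xi^n$ and $\xi$ agree on $H$, the probability that $B$ holds for $\xi$ but not for $\xi^n$ is less than $\beta/4$. Also, $X_t(\xi^n)=X_t(\xi)$ unless $T_t(\xi)$ meets the finite set $H_n\setminus H$. So for large $t$ in the subsequence, with probability at least $\beta/2$, both seed families satisfy $B$ and give the same $X_t$. With probability at least $\beta/2$ this happens for infinitely many $t$, which forces the two limits to agree. Thus
$$P\big(\xi\in B,\ \theta(\xi^n)=\theta(\xi)\big)\ge\beta/2. \tag{1}$$

We can approximate $\theta$ in $L^1$ by a function of finitely many seeds, and $\xi^n$ agrees with $\xi^\infty$ on those seeds for large $n$. Therefore $\theta(\xi^n)\to\theta(\xi^\infty)$ in probability, and (1) also holds for $n=\infty$.

But given $\sigma$, the values $\theta(\xi)$ and $\theta(\xi^\infty)$ are independent. Up to a null event, they can coincide only at an atom of their conditional law. Since $\sigma$ is discrete, any such atom is an atom of the law of $\theta$. So the probability in (1) is zero for $n=\infty$, a contradiction. ∎

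### 4.2 The tail criterion

For Markov chains, this obstruction is the only one.

**Theorem 1.** *For a Markov chain $X$ on a countable set, the following are equivalent:*

1. *the tail of $X$ is atomic;*
2. *a discrete acyclic model without number statements defines $X$;*
3. *a discrete acyclic model in which $|T_t|$ is bounded by a constant defines $X$.*

*When they hold, Fig. 1 defines $X$ for suitable CPDs and nonrandom functions, so that $|T_t|\le5$.*

*Proof.* (2 ⇒ 3) Without number statements, no expression has the fourth form. Each expression then reads boundedly many variables, and (P1) bounds the depth of the recursion.

(3 ⇒ 1) Up to null sets, the tail is generated by countably many events, and hence by a single variable $\theta$ with values in $[0,1]$. Let $g_t(X_t)=E[\theta\mid X_t]$. By the Markov property this equals $E[\theta\mid X_0,\dots,X_t]$, so it converges almost surely to $\theta$. Prop. 1 gives $P(B)=0$. Thus $\theta$ has a discrete law, and the tail is atomic.

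(1 ⇒ 2) Conditioned on an atom of its tail, $X$ is a Markov chain with trivial tail. Since `Mode` can record the atom, we may assume the tail is trivial.

By the Markov property and backward martingale convergence, $P(X_s=u\mid X_t)\to P(X_s=u)$ in $L^1$ as $t\to\infty$. Equivalently, for every possible value $u$ of $X_s$,
$$d_t(s,u)=\sum_v\big|P(X_t=v\mid X_s=u)-P(X_t=v)\big|\longrightarrow0 .$$
We can therefore choose, alternately, times $0=t_0<t_1<\cdots$ and nonempty finite sets $A_j$ of possible values of $Y_j=X_{t_j}$, such that
$$P(Y_j\notin A_j)\le2^{-j},\qquad \sum_{u\in A_{j-1}}d_{t_j}(t_{j-1},u)\le2^{-j}.$$
For $j\ge 1$ and $v\in A_j$, put $m_j(v)=\min_{u\in A_{j-1}}P(Y_j=v\mid Y_{j-1}=u)$. The two inequalities give $\sum_v m_j(v)\ge1-2^{1-j}$.

Now realize the chain as $Y_j=R_j(Y_{j-1})$, where the random maps $R_j$ are independent of each other and of $Y_0$. With probability $m_j(v)$, the map $R_j$ sends all of $A_{j-1}$ to $v$. Let $G_j$ be the union of these events over $v\in A_j$. Off $G_j$, each $u\in A_{j-1}$ draws its image from the normalized remainder of its transition law. States outside $A_{j-1}$ always draw from their transition laws.

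By the Borel–Cantelli lemma, there is almost surely a least $L$ such that $Y_L\in A_L$ and $G_j$ holds for all $j>L$. The event $\{L=n,\ (Y_0,\dots,Y_n)=h\}$ is the intersection of $\bigcap_{j>n}G_j$ with an event about $Y_0,R_1,\dots,R_n$. Conditioned on it, the $Y_j$ with $j>n$ are independent, with laws proportional to $m_j$.

So let `Mode` record $(L,Y_0,\dots,Y_L)$, and let `Anchor(j)` have the conditional law of $Y_j$. Given all the $Y_j$, the segments $(X_{t_j},\dots,X_{t_{j+1}})$ are independent, and the law of each depends only on its endpoints. `Bridge(j)` samples this segment. Finally, `Block` returns the $j$ with $t_j\le t<t_{j+1}$, and `Entry` extracts $X_t$. ∎

Ex. 1 has trivial tail by the zero–one law of Hewitt and Savage [1955]. Every chain on $m$ states also qualifies: each $g_t(X_t)$ in the proof takes at most $m$ values, so $\theta$ does too.

In Ex. 2, $X_t/t$ converges to a uniform variable on $[0,1]$. By Prop. 1, in an acyclic model without number statements, such a limit almost surely lies in a fixed countable set whenever it exists. So the law of the urn is singular with respect to every process defined by such a model.

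The Markov assumption cannot be dropped from Thm. 1. The sequence of *colors* drawn in Ex. 2 has a nonatomic tail. Yet it is defined by `State(t) = Bit(Pointer(t))`, where the bits are fair and the pointer equals $n\ge1$ with probability $2^{-n}$.

## 5 Unknown Objects

### 5.1 Simulating recursion

Anonymous objects can number themselves by drawing random labels, and numbered objects can then guess and verify a long computation. This fails if two labels coincide. Our construction does not try to recover from failure. It uses failure to produce a transition that the target process was supposed to make occasionally anyway.

**Definition 3.** A process $Y$ has *safe values* $z_0,z_1,\dots$ if $P(Y_j=z_j\mid (Y_0,\dots,Y_{j-1})=h)>0$ for every $j$ and every history $h$ of positive probability.

```
type Worker;  generating NaturalNum Stage(Worker);

#Worker: (Stage) -> (j) = CrewSize(j);
Label(w) ~ LabelDistrib(Stage(w));
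Rank(w) ~ Size({Worker v: Stage(v) = Stage(w) & Label(v) < Label(w)});

Ok(j) = forall Worker v (Stage(v) = j ->
          forall Worker w (Stage(w) = j ->
            (v = w | Label(v) != Label(w))));

Table(j) ~ TableDistrib(j, Ok(j));

Winner(j)
  if Ok(j) then ~ Uniform({Worker w: Stage(w) = j &
    forall Worker v (Stage(v) = j ->
      Agrees(j, Rank(w), Rank(v), Table(Min(Rank(v), j))))});

Anchor(j)
  if Ok(j) then = Finish(j, Rank(Winner(j)), Table(Pred(j)), Table(j))
  else = Safe(j);
```

*Figure 2: An acyclic model that simulates recursion. The CPD `Size` returns the cardinality of a set.*

**Proposition 2.** *Suppose $Y$ has safe values and each $Y_j$ lies in a finite set $S_j$. Then the CPDs and nonrandom functions in Fig. 2 can be chosen so that the sequence `Anchor(j)` has the law of $Y$. The trace of `Anchor(j)` involves only stages $i\le j$, and stage $i$ contributes at most $5+2n_i$ variables, where*
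$$n_i=\max\big(i,\ |S_0\times\cdots\times S_{i-2}|\big).$$
*An empty product has one element, so $n_0=n_1=1$.*

*Proof.* Each statement mentions only random symbols introduced above it, and each bound variable is restricted by `Stage`. So the model is acyclic.

Let $p_j(\cdot\mid h)$ be the conditional law of $Y_j$ given the history $h$. If $h$ is impossible, take the point mass $\delta_{z_j}$. Stage $j$ has $n_j$ workers, whose labels are uniform on a finite range. Choose this range so large that the probability $\epsilon_j$ of a repeated label is less than $\min_h p_j(z_j\mid h)$. This minimum is positive because there are finitely many histories.

The value of `Table(j)` is a map $R_j:S_0\times\cdots\times S_{j-1}\to S_j$. If `Ok(j)` is false, it is the constant map with value $z_j$. If `Ok(j)` is true, its entries are drawn independently from the distributions
$$\frac{p_j(\cdot\mid h)-\epsilon_j\,\delta_{z_j}}{1-\epsilon_j}.$$
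Unconditionally, $R_j(h)$ has law $p_j(\cdot\mid h)$, and the maps $R_j$ are independent. We may therefore realize $Y$ by the recursion $Y_j=R_j(Y_0,\dots,Y_{j-1})$. It remains to arrange that `Anchor(j)` equals $Y_j$.

If `Ok(j)` is false, then $Y_j=z_j$ whatever the history, and `Safe(j)` returns this value.

If `Ok(j)` is true, the ranks at stage $j$ are exactly $0,\dots,n_j-1$. Fix a surjection $r\mapsto h^r$ from these numbers onto $S_0\times\cdots\times S_{j-2}$. Let `Agrees`$(j,r,i,R)$ hold when $i>j-2$ or $R(h^r_0,\dots,h^r_{i-1})=h^r_i$. Every $i\le j-2$ is the rank of some worker. Hence a worker of rank $r$ is a candidate for `Winner(j)` exactly when $h^r=(Y_0,\dots,Y_{j-2})$, and at least one worker is a candidate. `Finish` decodes this history and applies $R_{j-1}$ and then $R_j$ (only $R_0$ if $j=0$), obtaining $Y_j$.

No variable of a later stage is read. Each stage has two variables per worker and five others. ∎

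To remove the finiteness assumption, we need two decomposition lemmas. A *node* of a Markov chain is a pair $(t,u)$ with $P(X_t=u)>0$. We write $(s,u)\preceq(t,v)$ if $s\le t$ and $P(X_s=u,X_t=v)>0$. This relation is transitive. For a set $W$ of nodes, $E_W$ is the event that $(t,X_t)\in W$ for all $t$. Conditioning on $E_W$, or on an initial history, preserves the Markov property.

**Lemma 1.** *Suppose $\bigcup_i E_{W_i}$ has probability 1, for a countable family of sets $W_i$. Then the law of $X$ is a countable mixture of its conditional laws given events of the form "$X$ begins with $h$ and $E_{W_i}$ holds", with $h$ nonempty.*

*Proof.* Classify trajectories by the least $i$ for which $E_{W_i}$ holds, and by their history up to the first time $s\ge0$ by which they have left each of the earlier sets. ∎

**Lemma 2.** *For each node $a$ of a Markov chain $X$, choose a node $a^+\succeq a$ one step later. Then the law of $X$ is a countable mixture of Markov chains, each of which has finitely many nodes at each time, is deterministic up to some time $s$, and moves from $a$ to $a^+$ with positive probability for each of its nodes $a$ at times $\ge s$.*

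*Proof.* Fix $0<\epsilon<1$. For each node $a$, choose a set $G_a$ of later nodes that contains $a^+$ and is finite at each time, such that from $a$ the chain stays in $G_a$ with probability at least $1-\epsilon$. Start with finitely many time-0 nodes of total probability at least $1-\epsilon$. Let $W$ be the least set that contains them and includes $G_a$ whenever it contains $a$.

By induction on time, $W$ is finite at each time. Also $P(E_W)\ge(1-\epsilon)^2$. From any $a\in W$, the chain has positive probability of moving to $a^+$ and remaining in $W$ forever. Apply Lemma 1 to the sets $W$ obtained for $\epsilon=1/2,1/3,\dots$. ∎

**Theorem 2.** *Every countable-valued process with safe values is defined by a discrete acyclic model with one number statement. In particular, this holds if every finite history has positive probability.*

*Proof.* The histories $(X_0,\dots,X_t)$ form a Markov chain. Apply Lemma 2 to it, where $a^+$ appends the next safe value. Each component describes a process that takes finitely many values at each time. It has safe values: its deterministic initial values, followed by those of $X$. Apply Prop. 2 to each component, add `Mode`, and set `State(t) = Anchor(t)`. ∎

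It follows that every process is within total variation distance $\epsilon$ of one defined by an acyclic model, over the entire infinite horizon. Indeed, replacing each $X_t$ by $0$ independently with probability $\epsilon2^{-t-1}$ makes $0$ safe. So a proof that a process has no acyclic model must use events of arbitrarily small probability. We construct such events next.

### 5.2 Default worlds

We will extend any closed instantiation to a feasible world in which almost all siblings behave alike. Some care is needed, because a CPD such as `Uniform` must single out an object. Always choosing the smallest index would not work: applied to pairs, it would define a linear order on siblings. Instead, we make each choice relative to the arguments of the variable.

Given a tuple $\bar o$, list its parts in a fixed order of traversal. The *description* of a value $o$ relative to $\bar o$, written $\mathrm{desc}(o\mid\bar o)$, is defined as follows.

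- If $o$ is guaranteed or `null`, its description is $o$ itself.
- If $o$ is a generated part of $\bar o$, its description is a pointer to its first position in the list.
- Otherwise $o=(\nu[o_1,\dots,o_k],n)$, and its description consists of $\nu$, the descriptions of $o_1,\dots,o_k$, and the index $n$.

Given $\bar o$, a description determines the value. The *weight* of a description is the sum of the indices introduced by the third rule. We well-order descriptions by weight, breaking ties by a fixed enumeration.

**Definition 4.** The *default world* $\omega_\rho$ of a closed instantiation $\rho$ agrees with $\rho$ on $\mathrm{vars}(\rho)$. Each other variable $F[\bar o]$, taken in the order of (P1), receives the value with the least description relative to $\bar o$ among those of positive conditional probability.

The world $\omega_\rho$ is feasible. Call a number variable *fresh* for $\rho$ if none of its children is a part of an argument or value in $\rho$. All but finitely many number variables are fresh. A *$K$-swap* for $\rho$ is a swap of $(N,i)$ and $(N,i')$ such that $N$ is fresh and $K<i,i'\le\omega_\rho(N)$. A swap $\pi$ *preserves* a world $\omega$ if $\omega(\pi V)=\pi\,\omega(V)$ for all variables $V$.

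**Lemma 3.** *There is a constant $K$, depending only on the model, such that for every closed $\rho$, every $K$-swap for $\rho$ preserves $\omega_\rho$ and commutes with the evaluation of expressions in $\omega_\rho$.*

*Proof.* First suppose that a swap $\pi$ of two existing objects preserves the world on the symbols mentioned in an expression. Then $\pi$ commutes with evaluating that expression, by structural induction. For unions, this holds because $\pi$ maps the existing children of $\nu[\bar o]$ onto those of $\nu[\pi\bar o]$.

We now prove preservation by induction on symbols. Suppose $K$ works for the symbols before $F$. Let $F$ have arity $k$, and put $K'=K+c(k+1)+1$. Write $D(\bar o)$ for the support of the conditional distribution of $F[\bar o]$ in $\omega_\rho$. By (P1) and (P2),
$$D(\pi\bar o)=\pi D(\bar o)\quad\text{for every $K$-swap }\pi. \tag{2}$$

*Claim.* Let $F[\bar o]\notin\mathrm{vars}(\rho)$ have value $o$. If $(N,n)$ is a part of $o$ but not of $\bar o$, and $N$ is fresh, then $n\le K'$.

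Suppose instead that $n>K'$. Together, $o$ and $\bar o$ have at most $c(k+1)$ parts, so there is an $n'$ with $K<n'\le K'$ such that $(N,n')$ is not among them. By (P3), $(N,n)$ exists. Hence the swap $\pi'$ of $(N,n)$ and $(N,n')$ is a $K$-swap. It fixes $\bar o$, so $\pi'o\in D(\bar o)$ by (2). The description of $\pi'o$ is that of $o$, with $n$ replaced by $n'$ at each occurrence of $(N,n)$. Its weight is smaller, contradicting the choice of $o$. This proves the claim.

Now let $\pi$ be a $K'$-swap. By freshness, it fixes the variables of $\rho$ and their values. If $F[\bar o]$ is outside $\rho$, then so is $F[\pi\bar o]$. Let their values be $o$ and $o'$. By the claim, any swapped object that is a part of $o$ is also a part of $\bar o$. So no index in the description of $o$ is affected by $\pi$, and
$$\mathrm{desc}(\pi o\mid\pi\bar o)=\mathrm{desc}(o\mid\bar o).$$
In the same way, $\mathrm{desc}(\pi o'\mid\bar o)=\mathrm{desc}(o'\mid\pi\bar o)$. By (2) and the minimality of $o$ and $o'$, each of $\mathrm{desc}(o\mid\bar o)$ and $\mathrm{desc}(o'\mid\pi\bar o)$ is at most the other. They are therefore equal, which gives $o'=\pi o$. Thus $K'$ works for all symbols up to and including $F$. ∎

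This symmetry makes a default world forget nearly everything in $\rho$. To avoid repeatedly passing to subsequences, fix a nonprincipal ultrafilter on $\mathbb N$, and say *most $t$* for a set of times belonging to it. Such sets are infinite and closed under finite intersection. Whenever $\mathbb N$ is split into finitely many pieces, exactly one piece contains most $t$.

**Lemma 4.** *Let $\omega$ be a feasible world, and let $V_0,V_1,\dots$ be variables with the same symbol. There are a closed instantiation $\tau\subseteq\omega$ and values $z_t$ such that, for every closed $\rho\supseteq\tau$, we have $\omega_\rho(V_t)=z_t$ for most $t$.*

Note that $\rho$ need not agree with $\omega$ outside $\tau$.

*Proof.* Call a sequence of functions $\Phi_t$ on worlds *stable* if there are a closed $\tau\subseteq\omega$ and values $z_t$ such that every closed $\rho\supseteq\tau$ has $\Phi_t(\omega_\rho)=z_t$ for most $t$. Finitely many stable sequences have a common $\tau$, namely the union of theirs.

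We show that every sequence of variables with a fixed symbol is stable, and that so is $E(e_t)$, for every expression $E$ and every sequence of assignments $e_t$ to its free variables. The induction is on the order of symbols and, between symbols, on the structure of expressions.

*Variables.* If $V_t$ is the same variable $V$ for most $t$, let $\tau$ be the restriction of $\omega$ to the trace of $V$. Otherwise, for any $\rho$, the variable $V_t$ lies outside the finite set $\mathrm{vars}(\rho)$ for most $t$. Its value is then the default. This is determined by its arguments and by the expressions in (P1), which are stable by induction.

*Expressions of the first three forms.* Logical variables and fixed operations are immediate. For $f(E_1,\dots,E_k)$, first stabilize the arguments, with values $\bar o_t$, and then stabilize the variables $f[\bar o_t]$. Here and below, if an argument is `null` for most $t$, the result is constant for those $t$.

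*Unions.* Consider $\bigcup_{y\in\nu[E_1,\dots,E_k]}E_0$. Stabilize the arguments, obtaining number variables $N_t$. Then stabilize these variables, with values $n_t$.

If $N_t$ is the same variable $N$ for most t, we may take $n_t=\omega(N)$. The expression is then a union of a fixed finite number of sequences $E_0(e_t,y\mapsto(N,i))$, each of which is stable.

Otherwise, for any $\rho$, the variable $N_t$ is fresh for most $t$. Let $I_t$ consist of the indices $i\le n_t$ such that $i\le K$ or $(N_t,i)$ is a part of an object in $e_t$. Let $i_t$ be the least other index up to $n_t$, if there is one. The size of $I_t\cup\{i_t\}$ is bounded independently of $t$. So the values of $E_0$ at these children form finitely many stable sequences, which we stabilize together.

For each remaining index $i\le n_t$, the swap of $(N_t,i_t)$ and $(N_t,i)$ fixes $e_t$. For most $t$, all these swaps are $K$-swaps for $\rho$. By Lemma 3, the value of $E_0$ at $(N_t,i)$ is then the image under this swap of its value at $(N_t,i_t)$. Hence the whole union is given, for most $t$, by values that do not depend on $\rho$. ∎

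### 5.3 The confluence criterion

**Definition 5.** A Markov chain is *confluent* if for any two nodes $a$ and $a'$ there is a node $a''$ with $a\preceq a''$ and $a'\preceq a''$.

Confluence depends only on which transitions are possible, not on their probabilities.

**Theorem 3.** *A Markov chain on a countable set is defined by a discrete acyclic model if and only if its law is a countable mixture of confluent Markov chains. In that case one number statement suffices, and for any function $b(t)\to\infty$, the model can be chosen so that $|T_t|\le\max(17,b(t))$.*

*Proof. Necessity.* Apply Lemma 4 to the variables `State(t)` in each feasible world. Only countably many instantiations $\tau$ arise, and almost every world extends one of them. For each such $\tau$, with its values $z_t$, let
$$W=\{(s,u):P(\tau,\ X_s=u)>0\}.$$
Almost every world that extends $\tau$ satisfies $E_W$. So these countably many events $E_W$ cover a set of probability 1.

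We claim that $X$ conditioned on $E_W$ is confluent. Let $(s,u)\in W$. Some closed $\rho\supseteq\tau$ assigns the value $u$ to `State(s)`. For most $t$, the feasible world $\omega_\rho$ has $X_t=z_t$. Its restriction to $\mathrm{vars}(\rho)\cup T_t$ is closed, and so has positive probability. Therefore
$$P(E_W,\ X_s=u,\ X_t=z_t)>0\quad\text{for most }t.$$
Given two nodes of $W$, this holds for both of them at arbitrarily large $t$, which proves the claim.

Conditioning further on an initial history preserves confluence. Indeed, any two nodes can be advanced past the end of that history, and later transition probabilities are unchanged. Lemma 1 now gives the required mixture.

*Sufficiency.* Using `Mode`, we may assume that $X$ is confluent. Enumerate its nodes as $a_1,a_2,\dots$, and choose nodes $a'_1\preceq a'_2\preceq\cdots$ at increasing times with $a_i\preceq a'_i$. Join them into an infinite path of possible transitions. Every node can reach this path. For $a$ on the path, let $a^+$ be the next node on it. For other $a$, let $a^+$ be the next node on a shortest route to the path.

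Iterating $a\mapsto a^+$ brings any two nodes together. So the components supplied by Lemma 2 are confluent. Using `Mode` again, we may assume that $X$ has finitely many nodes at each time.

Put $t_0=0$, and write $S_j$ for the set of possible states at time $t_j$. Given $t_0,\dots,t_{j-1}$, choose $t_j>t_{j-1}$ so large that:

- all nodes at time $t_{j-1}$ can reach a single node $(t_j,z_j)$;
- $b(t)\ge3+\sum_{i\le j+1}(5+2n_i)$ for all $t\ge t_j$.

The first requirement can be met by confluence and finiteness. The second can be met because the numbers $n_0,\dots,n_{j+1}$ of Prop. 2 depend only on $S_0,\dots,S_{j-1}$.

The process $Y_j=X_{t_j}$ has safe values $z_j$, where $z_0$ is any element of $S_0$. Define it by Fig. 2, and append the statements for `Bridge` and `State` from Fig. 1. The resulting acyclic model defines $X$. For $t_j\le t<t_{j+1}$, the trace $T_t$ consists of `State(t)`, `Bridge(j)`, `Mode`, and variables of stages at most $j+1$. Its size is at most $17$ if $j=0$, and at most $b(t)$ otherwise. ∎

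Ex. 2 is confluent, since any two compositions of the urn can be extended to a common one. Its trace sizes can therefore grow arbitrarily slowly, although by Prop. 1 they must tend to infinity in probability.

Every irreducible time-homogeneous chain is also definable. From a fixed starting state such a chain is confluent, because every node can reach that state at all large multiples of the period. A random starting state gives a countable mixture.

In Ex. 3, two distinct nodes at the same time have no common future. Each confluent component of a mixture would therefore be deterministic, and the law would be carried by countably many trajectories. It is not, so the chain has no acyclic model. If erasures are allowed, every node can reach the empty list at every later time, and the chain becomes confluent.

## 6 Related Work

The refinement suggested by Milch et al. [2005], based on Friedman et al. [1999], accepts more *models*. Thm. 3 shows that accepting recursion over time also yields more *distributions*. Expressiveness has been studied for other infinite probabilistic formalisms. Carmeli et al. [2021] give necessary conditions and sufficient conditions for a countable probabilistic database to be a first-order view of independent facts. Their worlds are finite, so tail behavior does not arise. Ibeling and Icard [2019] prove an equivalence between classes of open-universe simulation programs and structural equation models, both of which permit unbounded chains of dependence.

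Models with bounded traces are an infinite analogue of cell-probe samplers [Viola, 2012; Alekseev et al., 2025], for which lower bounds concern finite outputs and cells of limited size. Biswas et al. [2021] give approximate local access to random walks on finite graphs, by sampling distant positions independently and then connecting them.

The closest result we know is that of Zhang et al. [2026]. They show that trajectories of a finite Markov chain can be sampled exactly by polynomial-size, constant-depth circuits whenever their probabilities are dyadic. They too generate the states at block boundaries first. Their result gives an efficiency guarantee that ours does not. On the other hand, it concerns finite state spaces, with a separate circuit for each horizon and individually addressable random bits. Our theorems concern a single model for an infinite trajectory on a countable state space. Both obstructions we identify are invisible for finite-state chains.

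Several of our tools are borrowed. Coalescing random maps are familiar from Propp and Wilson [1996]. Splitting a history-independent component off a transition law is the method of Nummelin [1978] and Athreya and Ney [1978]. Our contribution there is to let a label collision serve as the splitting event. Random labels as a means of breaking symmetry come from Itai and Rodeh [1990], and impossibility proofs based on symmetric executions go back to Angluin [1980]. Lemma 3 is in that spirit, and also resembles the finite-support arguments used for permutation models in set theory.

## 7 Conclusion

Countable-state Markov chains fall into three classes with respect to discrete acyclic BLOG models. Those with atomic tail need no unknown objects, and at most five variables per state. The other countable mixtures of confluent chains need unknown objects, and an unbounded but arbitrarily slowly growing number of variables. The remaining chains have no such model.

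The last class exists because generated objects are anonymous. If quantifiers over ranges such as `i < t` were admitted, numbers could replace the workers in Fig. 2, no collision could occur, and the proof of Thm. 2 would apply to every process.

Our bounds count variables rather than bits, and our constructions may use very large values and uncomputable CPDs. Which chains admit acyclic models with efficiently computable CPDs remains open.

## References

[Alekseev et al., 2025] Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, and D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.

[Angluin, 1980] D. Angluin. Local and global properties in networks of processors. In *Proc. STOC*, 1980.

[Athreya and Ney, 1978] K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.*, 245, 1978.

[Biswas et al., 2021] A. S. Biswas, E. Pyne, and R. Rubinfeld. Local access to random walks. arXiv:2102.07740, 2021.

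[Carmeli et al., 2021] N. Carmeli, M. Grohe, P. Lindner, and C. Standke. Tuple-independent representations of infinite probabilistic databases. In *Proc. PODS*, 2021.

[Friedman et al., 1999] N. Friedman, L. Getoor, D. Koller, and A. Pfeffer. Learning probabilistic relational models. In *Proc. IJCAI*, 1999.

[Hewitt and Savage, 1955] E. Hewitt and L. J. Savage. Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.*, 80, 1955.

[Ibeling and Icard, 2019] D. Ibeling and T. Icard. On open-universe causal reasoning. In *Proc. UAI*, 2019.

[Itai and Rodeh, 1990] A. Itai and M. Rodeh. Symmetry breaking in distributed networks. *Information and Computation*, 88, 1990.

[Milch et al., 2005] B. Milch, B. Marthi, S. Russell, D. Sontag, D. L. Ong, and A. Kolobov. BLOG: Probabilistic models with unknown objects. In *Proc. IJCAI*, 2005.

[Nummelin, 1978] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43, 1978.

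[Propp and Wilson, 1996] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9, 1996.

[Viola, 2012] E. Viola. The complexity of distributions. *SIAM J. Comput.*, 41, 2012.

[Zhang et al., 2026] J. Zhang, C. Liang, H. Jiang, B. Yuan, and J. Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.
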